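# The Price of Learning a Latent Lipschitz Constant across Bandit Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Shin, Jun and Ok showed that a bandit learner can estimate an unknown Lipschitz constant from well-explored past tasks and then nearly match an oracle that knows it. They did not charge for that exploration, and they left open the sequential setting in which the learner adjusts its accuracy as episodes accumulate. We determine the order of the optimal excess regret in this setting, over $M$ episodes of length $T\to\infty$. The answer is an explicit function of the covering numbers and nearest-neighbor distances of the arms. The upper bound holds for every embedding. The matching lower bound holds for every embedding after rescaling it and adding two arms, even if a single task is repeated forever. For a $D$-dimensional grid of $K$ arms, the excess is of order $KM^{2/(D+2)}\log T$ until $M\approx K^{1+2/D}$, and it grows as $\sqrt M\log T$ afterwards. Algorithms that estimate the constant and then plug it in must pay $M^{2/3}\log T$. Finally, for any repeated task satisfying a nondegeneracy condition, the optimal coefficient of $\log T$ in the excess is $O(1)$, $\Theta(\log M)$ or $\Theta(\sqrt M)$, and we identify which.

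## I. Introduction

The regret of a $K$-armed bandit over $T$ rounds is of order $K\log T$. If the mean rewards have a known Lipschitz constant $L$ and the gaps are bounded below, the coefficient of $\log T$ becomes *scale-free*, that is, bounded independently of $K$ [1], [2].

Park et al. [1] study how to recover this benefit when $L$ is latent. They assume that an $\alpha$-fraction of the past tasks nearly attain the slope $L$, and that every arm was pulled at least $\tau$ times in each past task. They build an upper confidence bound on $L$, run a known-$L$ algorithm with it, and bound the regret on one new task. They also prove a sample complexity lower bound for estimators of $L$.

The past tasks, however, are bandit problems too. A scale-free learner does not explore every arm thoroughly, so the samples needed to learn $L$ must be paid for in regret. The conclusion of [1] proposes this fully adaptive setting as future work. We show how far the benefit of transfer extends there.

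- We prove matching bounds on the total excess regret over the oracle (Theorems 1 and 2). On a grid, the average regret per episode becomes scale-free after order $K^{1+2/D}/\alpha$ episodes, and no sooner.
- We show that the estimate-then-plug-in framework of [1] has the wrong exponent in $M$, whichever estimator it uses (Theorem 3).
- We classify individual tasks by how fast the optimal excess grows (Theorem 4).

**Related work.** Instance-dependent limits for known structures go back to Graves and Lai [3], and the Lipschitz case is treated in [2]. Adaptation to unknown smoothness within one task has been studied for minimax regret [4], [5]. Sequential transfer with paid exploration was introduced in [6] for a finite set of models.

Closest to our analysis, after [1], are the results on bandits with biased offline data [7]–[9]. There, the divergence contributed by old samples is added to that of new samples, an idea we also use. In those works the old data are free and concern arm means within known tolerances. Here the tasks share only a bound on their slopes, and the learner decides how much data to buy. We know of no earlier bound on the total regret of learning such a constant across tasks.

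Our algorithm borrows the explore, test and fall back template of [10], [11], and the rent-or-buy principle of [12].

## II. Preliminary

### A. Lipschitz bandit model

The arms $[K]$ are embedded at distinct points $x(i)\in[0,1]^D$, with Euclidean distances $d(i,j)$. A task is a vector $\mu\in[0,1]^K$ of Bernoulli means. Let
$$\mathrm{Lip}(\mu)=\max_{i\ne j}\frac{|\mu(i)-\mu(j)|}{d(i,j)},\qquad \Phi(L)=\{\mu:\mathrm{Lip}(\mu)\le L\}.$$
Write $\mu_*=\max_i\mu(i)$ and $\gamma(i)=\mu_*-\mu(i)$. A task is *regular* if it has a unique best arm $b$ and $\mu_*<1$. It is *$g$-regular* if moreover $\mu_*\le1-g$ and $\gamma(i)\ge g$ for all $i\ne b$.

Let $N(r)$ be the least number of closed balls of radius $r$, centered at arms, that cover the arms. Define
$$\Delta_i=\min_{j\ne i}d(i,j),\qquad \mathcal E=\sum_{i}\Delta_i^{-2},\qquad h(r)=\frac{N(r)}{1+r^2}.$$
The function $h$ is nonincreasing and $h(0)=K$.

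The Bernoulli divergence is $\mathrm{KL}(p\|q)=\int_p^q\frac{t-p}{t(1-t)}dt$. Hence
$$2(p-q)^2\le \mathrm{KL}(p\|q)\le (p-q)^2/(2v),\tag{1}$$
where $v$ is the minimum of $t(1-t)$ between $p$ and $q$. For $q<1$ put $G(p,q)=\mathrm{KL}(p\|\max\{p,q\})$. This function is nondecreasing in $q$, with slope at most $1/(1-q)$. It is uniformly continuous on $[0,1]\times(-\infty,q_0]$ for each $q_0<1$.

### B. Optimal regret with known $L$

For a regular task and an allocation $\eta\ge0$ on its suboptimal arms, let
$$\mathrm{cost}(\eta)=\sum_{i\ne b}\gamma(i)\eta(i),\qquad F_j(\ell;\eta)=\sum_{i\ne b}\eta(i)\,G\big(\mu(i),\mu_*-\ell d(i,j)\big).$$
When the constant $\ell$ is known, the oracle coefficient of $\log T$ in the regret [1], [2] is the value of the linear program
$$C(\mu,\ell)=\min\{\mathrm{cost}(\eta):F_j(\ell;\eta)\ge1\ \text{ for all } j\ne b\}.\tag{2}$$

### C. Impact of imprecise knowledge of $L$

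Suppose that past data contradict the constant $\ell+u$ with divergence $r^2u^2\log T$. We call $r$ the *precision*. Adding past and present evidence leads to the constraints
$$F_j(\ell+u;\eta)+r^2u^2\ge1\qquad\text{for all } j\ne b,\ u\ge0.\tag{3}$$
For $p\in\mathbb R_+^K$, let $C(\mu,\ell,r,p)$ be the minimum cost subject to (3) and to $\eta(i)\ge p(i)$ for $i\neq b$.

**Lemma 1.** *Let $\mu$ be $g$-regular and $0\le\ell\le\Lambda$. There are $A,B\ge1$, depending only on $g,\Lambda,D$, such that $C(\mu,\ell)\le A$ and*
$$C(\mu,\ell,r,p)\le C(\mu,\ell)+A\,h(r)+\|p\|_1 .$$
*Moreover, if $r\ge B$ and $\eta^*$ solves (2), then $(1+B^2/r^2)\eta^*$ satisfies (3).*

The proof is in Appendix B. Plugging in the upper confidence bound $\ell+1/r$ can cost order $1/r$ per episode, whereas Lemma 1 gives $1/r^2$. The reason is that raising the slope by $u$ removes $O(u)$ present evidence but meets $r^2u^2$ past evidence. The difference is at most $O(1/r^2)$.

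## III. Main Results

### A. Sequential transfer model

The learner plays tasks $\mu_1,\mu_2,\dots$ for $T$ rounds each. It knows $x$, $T$, and parameters $\alpha\in(0,1]$, $\varepsilon_\alpha\ge0$ and an integer $m_0\ge1/\alpha$. It is not told $L$ or when the sequence ends, although it may be designed for a particular length. We impose the learnability assumption of [1] on the past of every episode after the first $m_0$.

**Assumption 1 (Learnability).** The tasks $\mu_1,\dots,\mu_M$ lie in $\Phi(L)$, and
$$|\{m\le k:\mathrm{Lip}(\mu_m)\ge L-\varepsilon_\alpha\}|\ge\alpha k\qquad\text{whenever } m_0\le k<M.$$

We call such a sequence *$L$-admissible*. We drop the minimal exploration assumption of [1].

Let $n_m(i)$ count the pulls of arm $i$ in episode $m$, and let $R_T$ be the expected regret summed over all $M$ episodes. An algorithm is *uniformly good* if $R_T=o(T^\rho)$ for all $\rho>0$, all $L$ and $M$, and all $L$-admissible sequences.

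Put $L^+=L+\varepsilon_\alpha$. The *excess* of an algorithm on an $L$-admissible sequence is
$$\overline X=\limsup_{T\to\infty}\frac{R_T}{\log T}-\sum_{m=1}^MC(\mu_m,L^+),$$
and $\underline X$ is the same with $\liminf$. The constant $L^+$ is the limit of the one in [1, Theorem 3] as the margin there shrinks to its smallest value. Lemma 2 below shows that this benchmark cannot be beaten on a repeated task with $\mathrm{Lip}(\mu)=L$.

The optimal rate turns out to be
$$\Psi(M)=Km_0+\inf_{r\ge0}\left\{\frac{\mathcal E r^2}{\alpha}+\frac{M\,N(r)}{1+r^2}\right\}.\tag{4}$$
Inside the infimum, the first term is the price of precision $r$. The second is the loss from playing $M$ episodes at that precision.

### B. Upper bound on the excess regret

**Theorem 1.** *For every embedding there is a uniformly good algorithm with the following property. For every $M$ and every $L$-admissible sequence of $M$ $g$-regular tasks with $L^+\le\Lambda$,*
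$$\overline X\le A'\,\Psi(M),$$
*where $A'$ depends only on $g,\Lambda,D$. The algorithm does not know $M$, $g$ or $\Lambda$.*

The algorithm is in Appendix A and the proof is in Appendix C. In each episode it spends about as much on measuring slopes as Lemma 1 charges for its current imprecision.

### C. Lower bounds on the excess regret

Call an embedding *anchored* if $K\ge4$, $x(1)=e_1$, $x(2)=0$, and the remaining arms lie in the cube $\frac12e_1+[0,\frac1{100\sqrt D}]^D$. Any embedding becomes anchored after rescaling, translating and adding two arms.

**Theorem 2.** *Let the embedding be anchored, $L=1/5$ and $\varepsilon_\alpha\le1/500$. There is a $\frac1{20}$-regular task $\mu$ with $\mathrm{Lip}(\mu)=L$ such that, for every $M\ge m_0$, every uniformly good algorithm has*
$$\underline X\ge10^{-6}\,\Psi(M)$$
*on the sequence $(\mu,\dots,\mu)$ of length $M$.*

The proof is in Section III-E.

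We next formalize the plug-in framework. A uniformly good algorithm is *two-stage* if, before each episode $m$, it computes from the past a value $\hat L_m\in[0,\infty]$ such that:

- **(a)** On every $L$-admissible sequence, $\mathbb P[\hat L_m<L]\le T^{-1+o(1)}$.
- **(b)** For every $\ell$ and any earlier tasks, if $\mu_m\in\Phi(\ell)$, then the regret incurred in episode $m$ on the event $\{\hat L_m\ge\ell\}$ has expectation at most $T^{o(1)}$.

Condition (a) follows from the requirement that [1] places on estimators. Condition (b) says that the second stage is safe whenever it is handed a valid constant. Any amount of extra exploration is allowed.

**Theorem 3.** *In the setting of Theorem 2, every two-stage algorithm has*
$$\underline X\ge10^{-6}\left(Km_0+\inf_{r\ge0}\left\{\frac{\mathcal Er^2}{\alpha}+\frac{M\,N(r)}{1+r}\right\}\right).$$

The proof is in Appendix D. For $M\ge\mathcal E/\alpha$, this infimum is at least $\frac12(\mathcal E/\alpha)^{1/3}M^{2/3}$, while the one in (4) has order $(\mathcal E/\alpha)^{1/2}M^{1/2}$.

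### D. Classification of repeated tasks

Fix a regular $\mu\in(0,1)^K$ and let $L=\mathrm{Lip}(\mu)$. Call a pair of arms *steepest* if its slope under $\mu$ is $L$. Call a suboptimal arm *critical* if it belongs to a steepest pair. Let $X^*(M)$ be the infimum, over uniformly good algorithms, of $\overline X$ on $M$ repetitions of $\mu$.

**Theorem 4.** *Suppose that (2) has a unique solution $\eta^*$ at $\ell=L^+$. As $M\to\infty$ with everything else fixed:*

1. *If $C(\mu,\ell)=C(\mu,L^+)$ for some $\ell>L^+$, then $X^*(M)=O(1)$.*
2. *Otherwise, if $\eta^*(i)>0$ for every critical arm $i$, then $X^*(M)=\Theta(\log M)$.*
3. *Otherwise, $X^*(M)=\Theta(\sqrt M)$.*

The proof is in Appendix E. Cases 2 and 3 differ in whether the oracle's own exploration already measures the steepest slopes. The algorithms for cases 1 and 2 are uniformly good but tuned to $\mu$.

### E. Proof of Theorem 2

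We use the standard change of measure [13]. If two task sequences $(\mu_k)$ and $(\nu_k)$ induce laws $\mathbb P$ and $\mathbb P'$, then for every event $\mathcal A$,
$$\sum_{k,i}\mathbb E[n_k(i)]\,\mathrm{KL}(\mu_k(i)\|\nu_k(i))\ge\mathbb P[\mathcal A]\log\frac1{\mathbb P'[\mathcal A]}-\log2.\tag{5}$$

Run a uniformly good algorithm on $M$ repetitions of a regular task $\mu$. We may assume $\underline X<\infty$. Pass to a sequence of horizons that attains the $\liminf$ and along which $\mathbb E[n_m(i)]/\log T\to\eta_m(i)$ for all $m$ and $i\ne b$. Then
$$\underline X=\sum_m\xi_m,\qquad \xi_m:=\mathrm{cost}(\eta_m)-C(\mu,L^+).$$

**Lemma 2.** *Let $(\nu_1,\dots,\nu_{m-1},\mu)$ be $\ell$-admissible, with $\nu_k(b)=\mu(b)$ and all the divergences below finite. Then for every $j\ne b$,*
$$F_j(\ell;\eta_m)+\sum_{k<m}\sum_{i\ne b}\eta_k(i)\,\mathrm{KL}(\mu(i)\|\nu_k(i))\ge1 .$$

*Proof.* For $0<\delta<\min\{1-\mu_*,\ell\Delta_b\}$ put
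$$\nu_m(i)=\max\{\mu(i),\ \mu_*+\delta-\ell d(i,j)\}.\tag{6}$$
This is a maximum of two $\ell$-Lipschitz functions, so $(\nu_1,\dots,\nu_m)$ is $\ell$-admissible. Under $\nu_m$, arm $b$ keeps its mean and has gap $\delta$. For $\mathcal A=\{n_m(b)\ge T/2\}$, uniform goodness gives $\mathbb P[\mathcal A]\to1$ and $\mathbb P'[\mathcal A]\le T^{-1+o(1)}$. Divide (5) by $\log T$, let $T\to\infty$, and then let $\delta\to0$. ∎

**The task.** Let $\mathcal C=\{3,\dots,K\}$. This set has diameter at most $0.01$. For $i\in\mathcal C$ we have $d(2,i)\in[0.5,0.51]$ and $d(1,i)\in[0.49,0.51]$. The whole embedding has diameter $1$.

Take a minimum spanning tree of $\mathcal C$. Every $i\in\mathcal C$ has an incident tree edge of length $\Delta_i$, since otherwise an exchange would shorten the tree. Two-color the tree, and let $I$ be the color class with the larger sum of $\Delta_i^{-2}$. Then each $i\in I$ has a nearest neighbor in $\mathcal C\setminus I$. Arms 1 and 2 contribute less than $9$ to $\mathcal E\ge2\cdot10^4$, so $\sum_{i\in I}\Delta_i^{-2}\ge\mathcal E/3$.

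Define
$$\mu(1)=0.15,\qquad\mu(2)=0,\qquad\mu(i)=0.1-L\min_{j\in\mathcal C\setminus I}d(i,j)\quad(i\in\mathcal C).$$
Distance functions are 1-Lipschitz, and all slopes involving arm 1 or 2 are at most $0.2$. Each $i\in I$ has slope exactly $L$ to its nearest neighbor outside $I$. Hence $\mathrm{Lip}(\mu)=L$. For $i\in\mathcal C$ we have $\gamma(i)\in[0.05,0.052]$, and (1) gives
$$\mathrm{KL}(\mu(i)\|\mu_*)\le\frac{0.052\,\gamma(i)}{2\cdot0.098\cdot0.902}\le0.295\,\gamma(i).\tag{7}$$

Let $z(\eta)=\sum_{i\in\mathcal C}\gamma(i)\eta(i)$ be the cost spent on $\mathcal C$. Put
$$z_m=z(\eta_m),\qquad Z=\sum_{m\le M}z_m,\qquad R^2=5000\,\alpha Z/\mathcal E.$$

**Step 1: the first $m_0$ episodes.** For $m\le m_0$, Lemma 2 applies with $\nu_k=\mu$ and arbitrarily large $\ell$. Thus $\eta_m(j)\mathrm{KL}(\mu(j)\|\mu_*)\ge1$ for all $j\in\mathcal C$. By (7), $z_m\ge(K-2)/0.295\ge K$. Hence $Z\ge Km_0\ge K/\alpha$.

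**Step 2: every $\eta_m$ satisfies (3) with $\ell=L^+$ and $r=R$.** Only $u\le1/R$ needs proof. Let $I_u=\{i\in I:u\Delta_i\le0.04\}$. By Step 1, each $i\in I\setminus I_u$ has $\Delta_i^{-2}<625/R^2\le\mathcal E/(8K)$. Therefore $\sum_{i\in I_u}\Delta_i^{-2}\ge\mathcal E/6$. Since $\sum_{i\in I_u}\eta_k(i)\le20z_k$, each episode $k$ has an arm $i_k\in I_u$ with
$$\eta_k(i_k)\Delta_{i_k}^2\le120\,z_k/\mathcal E.$$

Lower the mean of $i_k$ by $u\Delta_{i_k}$. No slope changes by more than $u$, and one slope becomes $L+u$. The resulting task therefore has Lipschitz constant exactly $L+u$. The new mean is at least $0.058$, so by (1) the divergence per pull is at most $10u^2\Delta_{i_k}^2$.

Split the episodes before $m$ into consecutive blocks of length $s=\max\{1,\lfloor1/(2\alpha)\rfloor\}\ge1/(4\alpha)$. In each complete block, make the above change in the episode with the smallest $z_k$. Leave the other episodes unchanged.

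For $m_0\le k<m$, at least $\lfloor k/s\rfloor\ge\alpha k$ of the first $k$ episodes are changed. This is clear if $s=1$, and otherwise $\lfloor k/s\rfloor\ge2\alpha k-1\ge\alpha k$. So the new past, followed by $\mu$, is $(L^++u)$-admissible. Its divergence term in Lemma 2 is at most
$$\frac{1200u^2}{\mathcal E}\cdot\frac Zs\le R^2u^2,\tag{8}$$
which proves the claim.

**Step 3: the oracle does not explore $\mathcal C$.** Let $j^*\in\mathcal C$ be farthest from arm 2, at distance $d^*$. For $\ell\in[0.2,0.204]$ set
$$c(\ell)=\frac{0.15}{\mathrm{KL}(0\|0.15-\ell d^*)}=\frac{0.15}{-\log(0.85+\ell d^*)}.$$
The denominator lies in $[0.0459,0.0513]$. Hence $c(\ell)\le3.27$ and $c'(\ell)\ge0.075/0.0513^2\ge28$. By (7) and $3.27\cdot0.295\le29/30$, every allocation satisfies
$$\mathrm{cost}(\eta)\ge c(\ell)\,F_{j^*}(\ell;\eta)+z(\eta)/30.\tag{9}$$
Putting weight $c(\ell)/0.15$ on arm 2 alone is feasible for (2). Together with (9), this gives $C(\mu,\ell)=c(\ell)$. Step 2 with $u=0$ now yields
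$$\xi_m\ge z_m/30.\tag{10}$$

**Step 4: each episode loses at least $h(R)/40$.** First let $R\ge5$, so that $N(R)=1$. Take $u=1/(20R^2)\le0.002$. By (9) and Step 2,
$$\xi_m\ge c(L^++u)(1-R^2u^2)-c(L^+)\ge28u-3.27R^2u^2\ge R^{-2}\ge h(R).$$

Now let $R<5$ and take $u=1/(2R)>0.1$. Step 2 gives $F_j(L^++u;\eta_m)\ge3/4$ for all $j\in\mathcal C$. Arm 2 contributes nothing to this sum, because $(L^++u)d(2,j)\ge0.15$. An arm $i\in\mathcal C$ contributes only if $d(i,j)<0.052/u=0.104R$.

Let $S$ be a maximal subset of $\mathcal C$ with pairwise distances greater than $R$. Then $N(R)\le|S|+2\le3|S|$, and each arm contributes to at most one $j\in S$. Summing over $j\in S$ and using (7) gives $0.295z_m\ge N(R)/4$. By (10),
$$\xi_m\ge N(R)/40\qquad\text{if }R<5.\tag{11}$$

**Combining the steps.** By (10), $\underline X\ge Z/30$. This is at least $Km_0/30$ and equals $\mathcal ER^2/(150000\alpha)$. Step 4 gives $\underline X\ge Mh(R)/40$. Therefore
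$$150070\,\underline X\ge Km_0+\mathcal ER^2/\alpha+Mh(R)\ge\Psi(M).\qquad∎$$

## IV. Examples

**Grid.** Take an anchored embedding whose arms $3,\dots,K$ form a regular grid filling the cube, and let $m_0=\lceil1/\alpha\rceil\le M$. Up to constants depending on $D$, we have $\mathcal E\asymp K^{1+2/D}$ and $N(r)\asymp\min\{K,1+r^{-D}\}$. Balancing the terms in (4) gives
$$\Psi(M)\asymp\begin{cases}\dfrac K\alpha\,(\alpha M)^{2/(D+2)},&\alpha M\le K^{1+2/D},\\[2mm] K^{1/2+1/D}\sqrt{M/\alpha},&\alpha M\ge K^{1+2/D}.\end{cases}$$
In the first range, the optimal worst-case regret per episode has order $K(\alpha M)^{-D/(D+2)}\log T$. For any fixed number of tasks it is still linear in $K$.

**A near-duplicate arm.** Add one arm inside the cube at distance $\delta$ from a grid point. Then $\mathcal E\ge\delta^{-2}$, so $\Psi(M)\asymp KM$ for $m_0\le M\le1/(\alpha\delta^2K^{1+2/D})$. Transfer gains at most a constant factor in this range. The learner cannot ignore the new arm, because the close pair might be the only one that attains the slope required by Assumption 1.

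**The three cases of Theorem 4.** Case 1 holds when $K=2$. For case 2, take one distant best arm and two sufficiently close arms with equal means. The unique solution of (2) samples these two equally, and its value increases strictly near $L^+$. For case 3, raise $\mu(2)$ slightly in the task of Section III-E. Step 3 persists with slightly different constants, so the unique solution samples only arm 2.

## V. Conclusion

When exploration is charged, the worst-case price of a latent Lipschitz constant has order $\Psi(M)\log T$, and handing a confidence bound to a known-$L$ algorithm does not attain it. Our constants in Theorems 1–3 are uniform in $K$, $M$ and $\alpha$, but the limit $T\to\infty$ is taken first. We do not treat $M$ growing with $T$, as it does in [1, Theorem 3]. It also remains open whether one algorithm attains all three rates of Theorem 4 without being tuned to the task.

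## Appendix A. The Algorithm

The algorithm takes a *scheme*, which specifies for each episode $m$:

- a deterministic vector $p_m\in(0,\infty)^K$ of probing rates;
- a deterministic precision $r_m\ge0$;
- an estimate $\hat L_m\ge0$ computed from the probing pulls of earlier episodes.

Let $\kappa=\kappa_m=1+(m+1)^{-2}$ and $t_0=\lceil\sqrt{\log T}\rceil$. For large $T$, episode $m$ proceeds as follows.

1. **Probe.** Pull each arm $i$ exactly $\lceil p_m(i)\log T\rceil$ times, and record the empirical means $\bar\mu_m$.
2. **Plan.** Pull each arm $t_0$ more times, and let $\tilde\mu$ be the means of these pulls alone. If $\tilde\mu$ is not regular, go to step 5. Otherwise let $b$ be its best arm, and let $\eta$ attain $C(\tilde\mu,\hat L_m,r_m,p_m)$.
3. **Explore.** Counting the pulls of step 1 but not those of step 2, bring each arm $i\ne b$ up to $n(i)=\lceil\kappa^2\eta(i)\log T\rceil+t_0$ samples, and arm $b$ up to $\lceil\log^2T\rceil$ samples. Let $\hat\mu$ be their means, and put $y=\hat\mu(b)-(\log T)^{-1/2}$.
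4. **Test.** Play $b$ for the rest of the episode if, for all $j\ne b$ and $u\ge0$,
$$r_m^2u^2+\sum_{i\ne b}\eta(i)\,G\big(\hat\mu(i),\,y-(\hat L_m+u)d(i,j)\big)\ge1/\kappa.\tag{12}$$
5. **Fall back.** Otherwise run UCB1 from scratch. Its regret on any fixed task is $O(\log T)$ [14].

A scheme is *calibrated* if, on every $L$-admissible sequence and for every episode $m$, almost surely
$$W_m:=\sum_{k<m}\sum_i\lceil p_k(i)\log T\rceil\,\mathrm{KL}(\bar\mu_k(i)\|\mu_k(i))\ \ge\ 2\min\{r_m^2(L-\hat L_m)_+^2,\,1\}\log T.\tag{13}$$

**Lemma 3.** *With a calibrated scheme the algorithm is uniformly good. If, on an admissible sequence, $\mu_m$ is regular and $\hat L_m\le\ell+o_{\mathbb P}(1)$, then the regret of episode $m$ is at most $(\kappa_m^2C(\mu_m,\ell,r_m,p_m)+o(1))\log T$.*

*Proof.* Write $\mu=\mu_m$.

**Length of steps 1–3.** Let $\tilde\gamma\ge1/t_0$ be the smallest positive gap of $\tilde\mu$. The allocation $p_m(i)+1/\mathrm{KL}(\tilde\mu(i)\|\tilde\mu_*)$ is feasible in step 2. Comparing costs and using (1),
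$$\|\eta\|_1\le\|p_m\|_1/\tilde\gamma+K/(2\tilde\gamma^2).\tag{14}$$
So steps 1–3 always take $O(\log^2T)$ rounds.

**Wrong commitments.** Given the earlier episodes and step 2, the arm $b$ and the sample sizes are fixed. The samples forming $\hat\mu$ are then independent draws from their arms. By Hoeffding's inequality, $\mathbb P[y>\mu(b)]\le T^{-2}$.

Suppose that $y\le\mu(b)$, that $b$ is suboptimal, and that the test passes. Take $j$ optimal and $u=(L-\hat L_m)_+$. For every $i$,
$$\mu(i)\ge\mu(j)-Ld(i,j)\ge y-(\hat L_m+u)d(i,j).$$
Hence the $i$-th value of $G$ in (12) is at most $\mathrm{KL}(\hat\mu(i)\|\mu(i))$. Put $W'=\sum_{i\ne b}n(i)\mathrm{KL}(\hat\mu(i)\|\mu(i))$. Inequality (12) remains true when $r_m^2u^2$ is capped at 1. Since $\kappa^2\le2$, it follows from (13) that $W_m+W'\ge\kappa\log T$.

The mean $\hat q$ of $n$ Bernoulli($q$) samples satisfies $\mathbb E\,e^{n\mathrm{KL}(\hat q\|q)}\le n+1$, because each value $v$ has probability at most $e^{-n\mathrm{KL}(v\|q)}$. Thus $\mathbb E\,e^{W_m+W'}\le T^{o(1)}$. By Markov's inequality, a wrong commitment has probability at most $T^{-2}+T^{-\kappa+o(1)}=o(1/T)$. The regret of the episode is therefore $O(\log^2T)$, which proves uniform goodness.

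**The leading constant.** Let $\mu$ be regular, and fix a small $\delta>0$. The event $\|\tilde\mu-\mu\|_\infty>\delta$ has probability at most $2Ke^{-2\delta^2t_0}$, so steps 1–3 contribute $o(1)$ regret on it. Outside this event, $b$ is the true best arm and $\eta$ is bounded by (14).

We have $\tilde\mu\to\mu$, $\hat\mu\to\mu$ and $y\to\mu_*$ in probability. By uniform continuity of $G$ and the constraints imposed in step 2, the left side of (12) is at least $1-o_{\mathbb P}(1)$, uniformly in $j$ and $u$. So the test passes with probability tending to one, and step 5 contributes $o(\log T)$.

Finally, let $\eta^\circ$ attain $C(\mu,\ell,r_m,p_m)$ and let $\zeta>0$. The allocation $\eta^\circ+\zeta\mathbf 1$ satisfies (3) with slack at least $\zeta\min_{j\ne b}\mathrm{KL}(\mu(j)\|\mu_*)$. By uniform continuity and monotonicity of $G$, it is feasible in step 2 with probability tending to one. Hence
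$$\mathrm{cost}(\eta)\le C(\mu,\ell,r_m,p_m)+K\zeta+o_{\mathbb P}(1).$$
Take expectations on the event $\|\tilde\mu-\mu\|_\infty\le\delta$, where $\eta$ is bounded, and let $\zeta\to0$. ∎

## Appendix B. Proof of Lemma 1

Adding $p$ to an allocation costs at most $\|p\|_1$, so assume $p=0$.

**Small $r$.** Let $\rho=g/(2(\Lambda+1/r))$, with $\rho=0$ when $r=0$. Let $S$ be a maximal set of suboptimal arms with pairwise distances greater than $\rho$. Then $|S|\le N(\rho/2)$. Put weight $2/g^2$ on each arm of $S$.

Every suboptimal arm $j$ is within $\rho$ of some $i\in S$. For $u\le1/r$ we have $(\ell+u)d(i,j)\le g/2$, so (1) gives $F_j(\ell+u;\eta)\ge1$. For $u>1/r$, (3) is automatic. Hence
$$C(\mu,\ell,r,0)\le2N(\rho/2)/g^2.\tag{15}$$
The same construction with $r=\infty$ gives $C(\mu,\ell)\le2N(g/(4\Lambda))/g^2\le A_0$, where $A_0$ depends only on $g,\Lambda,D$.

Set $B=\max\{1,\sqrt DA_0/g^2\}$. For $r\le B$ we have $\rho/2\ge cr$ with $c=g/(4(\Lambda B+1))$. A volume argument gives $N(cr)\le(1+2/c)^DN(r)$, and $N(r)\le(1+B^2)h(r)$. So (15) is at most $Ah(r)$ for a suitable $A$.

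**Large $r$.** Let $r\ge B$ and let $\eta^*$ solve (2). Then $\|\eta^*\|_1\le A_0/g$. The slope of $G$ in its second argument is at most $1/g$ on the relevant range, and distances are at most $\sqrt D$. Thus $F_j(\ell+u;\eta^*)\ge1-Bu$. With $t=B^2/r^2\le1$,
$$F_j(\ell+u;(1+t)\eta^*)+r^2u^2\ge1+t-2Bu+r^2u^2=1+(ru-B/r)^2\ge1.$$
The additional cost is at most $A_0B^2/r^2\le2A_0B^2h(r)$. ∎

## Appendix C. Proof of Theorem 1

Set $r_m=0$ for $m\le m_0$, and define recursively
$$w_m=h(r_m),\qquad p_m(i)=\frac{4w_m}{\mathcal E\Delta_i^2},\qquad r_m^2=\frac\alpha{\mathcal E}\sum_{k<m}w_k\ \ (m>m_0).\tag{16}$$
Let $\hat L_1=0$ and $\hat L_m=\varepsilon_\alpha+\max_{k<m}\mathrm{Lip}(\bar\mu_k)$. Then $\|p_m\|_1=4w_m$ and $\hat L_m\le L^++o_{\mathbb P}(1)$.

**Calibration.** We may assume $m>m_0$ and $u=L-\hat L_m>0$. Let $S=\{k<m:\mathrm{Lip}(\mu_k)\ge L-\varepsilon_\alpha\}$. For $k\in S$ we have $\mathrm{Lip}(\mu_k)\ge\mathrm{Lip}(\bar\mu_k)+u$. So the error $e=\mu_k-\bar\mu_k$ satisfies
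$$|e(i)|+|e(j)|\ge ud(i,j)\ge u(\Delta_i+\Delta_j)/2$$
for some pair. Hence $|e(i)|\ge u\Delta_i/2$ for some arm $i$. By (1), episode $k$ contributes at least $2u^2w_k\log T/\mathcal E$ to $W_m$.

The sequence $(w_k)_{k<m}$ is positive, nonincreasing, and constant up to $m_0$. It is therefore a nonnegative combination of the indicators of the prefixes $[k]$ with $m_0\le k<m$. Applying Assumption 1 to each prefix gives $\sum_{k\in S}w_k\ge\alpha\sum_{k<m}w_k$. Thus $W_m\ge2r_m^2u^2\log T$, which proves (13).

**Total cost.** We have $\kappa_m^2\le2$ and $\sum_m(\kappa_m^2-1)\le2$. Lemmas 1 and 3 give
$$\overline X\le2A+2(A+4)\sum_{m\le M}w_m.$$
Fix any $r\ge0$, and split the episodes into three groups.

- Episodes $m\le m_0$ contribute at most $Km_0$ to the sum.
- Episodes $m>m_0$ with $r_m<r$ contribute at most $\mathcal Er^2/\alpha+K$, by (16) applied to the last of them.
- Every other episode contributes at most $h(r)$.

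Taking the infimum over $r$ gives $\sum_mw_m\le2\Psi(M)$. Since $\Psi(M)\ge1$, the theorem follows. ∎

## Appendix D. Proof of Theorem 3

Keep the notation of Section III-E. Fix $m$, and put
$$u=\min\{1/(2R),\,0.002\},\qquad\ell=L^++u,\qquad\mathcal H=\{\hat L_m\ge\ell\}.$$
Under the modified past of Step 2, condition (a) gives $\mathbb P'[\mathcal H^c]\le T^{-1+o(1)}$. By (5) and (8), $\limsup\mathbb P[\mathcal H^c]\le R^2u^2\le1/4$.

Pass to a further subsequence along which $\mathbb P[\mathcal H]\to\theta\ge3/4$ and $\mathbb E[n_m(i)\mathbf 1_{\mathcal H}]/\log T\to\eta'(i)$ for $i\ne b$. Let $\eta''=\eta_m-\eta'$.

Now keep the true past, and replace only task $m$ by (6) with $j=j^*$. The two laws agree before episode $m$, so (5) holds conditionally on $\mathcal H$. For $\mathcal A=\{n_m(b)\ge T/2\}$ we have $\mathbb P[\mathcal A\mid\mathcal H]\to1$, while condition (b) gives $\mathbb P'[\mathcal A\mid\mathcal H]\le T^{-1+o(1)}$. Letting $T\to\infty$ and then $\delta\to0$ yields $F_{j^*}(\ell;\eta')\ge\theta$.

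Repeat the argument on $\mathcal H^c$, with $L^+$ in place of $\ell$ and uniform goodness in place of (b). This gives $F_{j^*}(L^+;\eta'')\ge1-\theta$, which is trivial when $\theta=1$. Applying (9) to $\eta'$ and $\eta''$,
$$\xi_m\ge\theta\big(c(\ell)-c(L^+)\big)\ge21u\ge\frac1{25(1+R)}.$$
Together with (11), and $N(R)=1$ for $R\ge5$, this shows that $\xi_m\ge N(R)/(40(1+R))$ for every $R$. The last paragraph of Section III-E now applies with this bound in place of $h(R)/40$. ∎

## Appendix E. Proof of Theorem 4

Here $c$ and $A$ denote positive constants that may change between lines. They do not depend on $m$, $M$ or the algorithm.

**Lower bounds.** Define $\eta_m$ and $\xi_m$ as in Section III-E. By Lemma 2 with $\nu_k=\mu$, each $\eta_m$ is feasible for (2) at $L^+$. In particular $\underline X\ge0$. The feasible directions at $\eta^*$ form a closed polyhedral cone. By uniqueness, the cost is positive on every nonzero direction in it. Compactness of the unit sphere then gives
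$$\|\eta_m-\eta^*\|_1\le A\xi_m.\tag{17}$$

Assume that case 1 fails. Then some constraint $j$ with $F_j(L^+;\eta^*)=1$ has a positive term with $i\ne j$. Otherwise every tight constraint would be unchanged as $\ell$ increases, and $\eta^*$ would remain feasible for a slightly larger $\ell$. This positive term has a strictly negative derivative in $\ell$, and the other terms are nonincreasing. By (17), for $0\le u\le u_0$ with $u_0$ small,
$$F_j(L^++u;\eta_m)\le1-cu+A\xi_m.\tag{18}$$

Choose a critical arm $i_0$, with $\eta^*(i_0)=0$ in case 3. Move its mean by $t$ in the direction that increases the slope of a steepest pair containing it. The Lipschitz constant is continuous in $t$ and at least $L+t/\sqrt D$. It therefore equals $L+u$ for some $t\le\sqrt Du$. After decreasing $u_0$ if necessary, the divergence per pull is at most $Au^2$.

Use this task in all episodes before $m$. With $S_m=1+\sum_{k<m}\eta_k(i_0)$, Lemma 2 gives
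$$F_j(L^++u;\eta_m)\ge1-Au^2S_m.$$
Compare this with (18), taking $u$ to be a small constant multiple of $1/S_m$. We obtain $\xi_m\ge c/S_m$. Also $S_m\le1+m\eta^*(i_0)+A\underline X$ by (17).

In case 3 this gives $\underline X\ge cM/(1+\underline X)$, so $\underline X=\Omega(\sqrt M)$. In case 2 it gives
$$\underline X\ge c\sum_{m\le M}\frac1{m+\underline X}\ge c\log\frac M{1+\underline X},$$
so $\underline X=\Omega(\log M)$.

**Upper bound in case 3.** Apply Theorem 1, taking $r=M^{1/4}$ in (4).

**Upper bound in case 1.** Use the scheme of Appendix C with $w_m=w\,2^{-(m-m_0)_+}$ in place of $h(r_m)$. The calibration proof is unchanged. Choose $w$ so large that $r_m\ge1/(\ell-L^+)$ for $m>m_0$. Then a solution of (2) at $\ell$ satisfies (3) at $L^+$. Hence $C(\mu,L^+,r_m,p_m)\le C(\mu,L^+)+4w_m$ for $m>m_0$, and Lemma 3 gives a bounded excess.

**Upper bound in case 2.** Let $a>0$ be the minimum of $\eta^*$ over the critical arms, and let $\Delta=\min_i\Delta_i$. Choose $\sigma>0$ so that every pair that is not steepest has slope at most $L-\sigma$ under $\mu$. Put $a'=8/(\alpha\Delta^2\sigma^2)$ and $m_1=\max\{m_0,a'/a\}$. Use the following scheme.

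- Set $p_m(i)=a$ on the critical arms and the best arm of $\mu$, and $p_m(i)=a'/m$ elsewhere.
- Set $r_m=0$ for $m\le m_1$, and $r_m^2=\alpha\Delta^2am/8$ afterwards.
- Set $\hat L_1=0$. For $m>1$, let $\hat L_m-\varepsilon_\alpha$ be the largest slope in $\bar\mu_1,\dots,\bar\mu_{m-1}$, after adding $\sigma$ to the slope of each pair that is not steepest for $\mu$.

On repetitions of $\mu$, we have $\hat L_m\le L^++o_{\mathbb P}(1)$.

For calibration, take any $L'$-admissible sequence, $m>m_1$ and $u=L'-\hat L_m>0$. At least $\alpha(m-1)\ge\alpha m/2$ past episodes have a pair with true slope at least $L'-\varepsilon_\alpha$. The empirical slope of this pair is too small by at least $u$ if the pair is steepest for $\mu$, and by at least $\sigma$ otherwise. One of its arms accordingly has error at least $u\Delta/2$ or $\sigma\Delta/2$. Its probing rate is $a$ in the first situation and at least $a'/m$ in the second. By (1),
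$$W_m\ge\frac{\alpha m}2\cdot\frac{\Delta^2}2\min\Big\{au^2,\frac{a'\sigma^2}m\Big\}\log T=2\min\{r_m^2u^2,1\}\log T.$$

By Lemma 1, for all large $m$ the allocation $(1+B^2/r_m^2)\eta^*+(a'/m)\mathbf 1$ satisfies (3) at $L^+$. It dominates $p_m$ on the suboptimal arms and has cost $C(\mu,L^+)+O(1/m)$. Lemma 3 gives $\overline X=O(\log M)$. ∎
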